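\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Short Proof of Global Exponential Parameter Estimation for the Continuous Stirred Tank Reactor under Interval Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Pyrkin, Bobtsov, Ortega, Romero and Dochain: the parameters of the classical stirred tank reactor can be estimated on-line with \emph{global exponential convergence}. The setting is theirs. The state and inputs are measured, the pre-exponential factor is known, the trajectory is bounded and interval exciting, and the estimator knows its own initial state. Cramer's rule yields four of the five parameters \emph{exactly} after a finite time. The activation energy is then the only unknown in the mass balance, and its estimation error obeys a scalar equation that can be integrated directly. No convergence theorem from adaptive control is used.
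\end{abstract}

\section{Introduction}

The continuous stirred tank reactor (CSTR) is a basic model of chemical and biochemical engineering \cite{BD}. Its activation energy appears inside the Arrhenius exponential, where it cannot be factored from the temperature, so linear regression does not apply directly. The main result of Pyrkin et al.\ \cite[Proposition 1]{P} is that a globally exponentially convergent estimator nevertheless exists, provided the state is measured and bounded, the pre-exponential factor is known and a certain regressor is interval exciting.

The proof in \cite{P} estimates four parameters with an interlaced least-squares scheme, which contains a Riccati equation and a variable forgetting factor. Its convergence is imported from \cite{ORA,WOB}, and a monotonicity argument is added to exclude a division by zero. For the fifth parameter, an ideal estimator is studied with a Lyapunov function and then compared with the implementable one. These last two steps assert convergence without a rate. A related paper \cite{KIN} estimates kinetic parameters from reaction rates computed with an extent-based model, which is a different setting.

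The purpose of this note is to prove the theorem of \cite{P} using only Cramer's rule, the mean value theorem and first-order linear differential equations. The idea is to make the first stage \emph{exact in finite time}. The least-squares theory, the ideal estimator and the comparison then become unnecessary. The proof gives an exponential bound for all five parameters and neglects no filter transient. Unlike the design in \cite{P}, it does not need the sign of the heat of reaction.

Most of the ingredients are known. The regression \eqref{lre} is taken from \cite{P}. Accumulating a Gram matrix goes back to Kreisselmeier \cite{K}, and Adetola and Guay \cite{AG} invert it to obtain finite-time estimates. Multiplication by the adjugate is the mixing step of \cite{ABOP}. Clipped denominators appear in \cite[Proposition 6]{OAPAB}, with a fixed threshold that the excitation must exceed; here the threshold decays. Removing initial conditions with a factor that vanishes at $t=0$ is standard in algebraic identification \cite{FS}. The estimate of the activation energy has the proportional-plus-integral form of Immersion and Invariance \cite{AKO}, used in \cite{P} and, for monotone parameterizations, in \cite{TPL}. We apply it to the mass balance instead of the energy balance, with a dynamic gain.

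\medskip
\noindent\textbf{Notation.} We write $\R_+=(0,\infty)$, $|\cdot|$ for the Euclidean norm, $x_{i,j}=\col(x_i,\dots,x_j)$, and $\tilde\theta=\hat\theta-\theta$ for the estimation error. The adjugate of a square matrix satisfies $\adj(G)G=\det(G)I$. Differential equations with piecewise continuous inputs are understood to hold away from the jumps.

\section{System Model and Main Result}

In the parameterization of \cite{P}, the mass and energy balances are
\begin{subequations}\label{sys}
\begin{align}
\dot C_A&=\theta_1-\theta_2C_A-k_0e^{-\theta_5/T}C_A,\label{mass}\\
\dot T&=\theta_2(T_{in}-T)-\theta_3k_0e^{-\theta_5/T}C_A+\theta_4u.\label{energy}
\end{align}
\end{subequations}
The concentration $C_A$ and the temperature $T$ take values in $\R_+$. The inputs are the inlet temperature $T_{in}$ and the difference $u$ between the heat exchanger and reactor temperatures. The unknown constants $\theta_1,\theta_2,\theta_4,\theta_5$ are positive, and $\theta_3\neq0$ may have either sign. We make the two assumptions of \cite{P}.

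\begin{assumption}\label{a1}
The signals $C_A$, $T$, $T_{in}$, $u$ are measured and $k_0>0$ is known.
\end{assumption}

To state the second, let
\[
v:=\col(1,\;T-T_{in},\;-\dot C_A,\;-u,\;-C_A),
\]
fix $\lambda>0$, and define $v_f$ by $\dot v_f=\lambda(v-v_f)$, $v_f(0)=0$. This is the regressor of \cite[Eq.\ (7)]{P}, where the terms due to filter initial conditions are discarded.

\begin{assumption}\label{a2}
The regressor $v_f$ is \emph{interval exciting}: $\int_0^{t_c}v_fv_f^\top dt$ is positive definite for some $t_c>0$.
\end{assumption}

\begin{proposition}\label{main}
For the model \eqref{sys} under Assumption \ref{a1} there is an on-line estimator
\[
\dot\chi=F_\chi(\chi,C_A,T,T_{in},u),\qquad \hat\theta=H_\chi(\chi,C_A,T,T_{in},u),
\]
whose maps may use $\chi(0)$ as a known constant, with the following property. Take any $(C_A(0),T(0))\in\R_+^2$, any $\chi(0)\in\R^{n_\chi}$, and any piecewise continuous inputs for which the state trajectory is bounded and Assumption \ref{a2} holds. Then $\chi$ and $\hat\theta$ are bounded and
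\[
|\tilde\theta(t)|\le Ke^{-\kappa t},\qquad t\ge0,
\]
for some $K,\kappa>0$, which may depend on the trajectory.
\end{proposition}

The convention on $\chi(0)$ is that of the estimator in \cite[Proposition 2]{P}, which prescribes the initial values of two auxiliary states and uses that of a third in its equations. Section \ref{disc} shows that no estimator with continuous $F_\chi$ can do without it.

\section{Proof of Proposition \ref{main}}

We first compute $\theta_{1,4}$ and then recover $\theta_5$ from \eqref{mass}. Throughout this section the hypotheses of Proposition \ref{main} are in force.

\subsection{Estimation of $\theta_{1,4}$}

Subtracting \eqref{energy} from $\theta_3$ times \eqref{mass} cancels the reaction term and gives
\begin{equation}\label{lre}
-\dot T=v^\top\eta,\qquad \eta:=\col(\theta_1\theta_3,\;\theta_2,\;\theta_3,\;\theta_4,\;\theta_2\theta_3).
\end{equation}
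To filter this identity without differentiating, write $\col(v,-\dot T)=w+\dot m$ with the measured signals
\[
w:=\col(1,\,T-T_{in},\,0,\,-u,\,-C_A,\,0),\qquad m:=\col(0,\,0,\,-C_A,\,0,\,0,\,-T).
\]

\begin{proposition}\label{lin}
Let $\psi=\col(\varphi,y):=\xi+(1-z)m$, with $\varphi\in\R^5$ and $y\in\R$, where
\begin{equation}\label{est1}
\dot z=-z,\qquad \dot\xi=-|w|\psi+(1-z)w-zm,\qquad \dot G=z\varphi\varphi^\top,\qquad \dot b=z\varphi y,
\end{equation}
$z(0)=1$, and $\xi,G,b$ start at zero. With $\Delta:=\det G$ and $\Y:=\adj(G)b$, set
\begin{equation}\label{cramer}
\hat\theta_1:=\frac{\Y_1\Y_3}{\max\{\Y_3^2,z\}},\qquad
\hat\theta_{2,4}:=\frac{\Y_{2,4}}{\max\{\Delta,z\}}.
\end{equation}
Then $z,\xi,\psi,G,b,\hat\theta_{1,4}$ are bounded, and there is $t_*<\infty$ such that $\hat\theta_{1,4}(t)=\theta_{1,4}$ for all $t\ge t_*$.
\end{proposition}

\begin{proof}
The equations \eqref{est1} form a cascade of linear ones, so their solution exists for all $t\geq 0$, and $z=e^{-t}$. Differentiating $\psi$ gives
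\begin{equation}\label{psi}
\dot\psi=-|w|\psi+(1-z)\col(v,-\dot T),\qquad\psi(0)=0.
\end{equation}
By \eqref{lre} and linearity, $y=\varphi^\top\eta$. Hence $b=G\eta$ and $\Y=\Delta\eta$, and \eqref{cramer} becomes
\begin{equation}\label{factors}
\hat\theta_1=\min\{1,\theta_3^2\Delta^2/z\}\,\theta_1,\qquad
\hat\theta_{2,4}=\min\{1,\Delta/z\}\,\theta_{2,4}.
\end{equation}

Suppose $c^\top G(t_c)c=0$. Then on $[0,t_c]$ we have $c^\top\varphi=0$, so $c^\top v=0$ almost everywhere by \eqref{psi}, so $c^\top v_f=0$. Assumption \ref{a2} forces $c=0$. Thus $G(t)\ge G(t_c)>0$, and $\Delta(t)\ge\Delta(t_c)>0$, for $t\ge t_c$. Both factors in \eqref{factors} lie in $[0,1]$, and since $z\to0$ they equal $1$ from some time $t_*$ on.

Finally, $\dot\xi=|w|(g-\xi)$ with $g:=(1-z)(w/|w|-m)-zm/|w|$. As $|w|\ge1$, we have $|g|\le1+|m|$, so $|\xi|\le1+\sup|m|$. Therefore $\psi$ is bounded, and so are $G$ and $b$, because $z$ is integrable.
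\end{proof}

\subsection{Estimation of $\theta_5$}

We run a copy $\rho$ of the mass balance and take the mismatch $C_A-\rho$, multiplied by a gain $1/\sigma$, as the estimate. The gain compensates for the slowing of the reaction at low temperature.

\begin{proposition}\label{nonlin}
Let $a:=(C_A/T)e^{-1/T^2}$, take $\hat\theta_1,\hat\theta_2$ from \eqref{cramer}, and set
\begin{equation}\label{est2}
\hat\theta_5:=\frac{C_A-\rho}{\sigma},\qquad
\dot\sigma=1-\frac{\sigma}{a},\qquad
\dot\rho=\hat\theta_1-\hat\theta_2C_A-k_0e^{-\hat\theta_5/T}C_A-\Big(1-\frac\sigma a\Big)\hat\theta_5 .
\end{equation}
For all $\sigma(0)>0$ and $\rho(0)\in\R$, the signals $\sigma,\rho,\hat\theta_5$ are bounded and $\tilde\theta_5\to0$ exponentially.
\end{proposition}

\begin{proof}
The equation for $\sigma$ is linear and $0<a\le C_A$. Hence $\sigma$ exists for all $t\ge0$ and satisfies $0<\sigma\le\max\{\sigma(0),\sup C_A\}$.

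Differentiate $\sigma\hat\theta_5=C_A-\rho$ and use \eqref{mass}. With $d:=\tilde\theta_2C_A-\tilde\theta_1$, this gives
\begin{equation}\label{err}
\sigma\dot{\tilde\theta}_5=k_0C_A\big(e^{-\hat\theta_5/T}-e^{-\theta_5/T}\big)+d=-h\,\tilde\theta_5+d,
\end{equation}
where, by the mean value theorem, $h=k_0(C_A/T)e^{-s/T}>0$ for some $s(t)$ between $\theta_5$ and $\hat\theta_5(t)$. By Proposition \ref{lin}, $d=0$ for $t\ge t_*$. So, as long as the solution exists,
\[
|\tilde\theta_5|\le N:=|\tilde\theta_5(0)|+\int_0^{t_*}\frac{|d|}{\sigma}\,dt .
\]
Thus $\rho=C_A-\sigma\hat\theta_5$ is bounded, and the solution exists for all $t\ge0$.

Put $M:=\theta_5+N$ and $\kappa:=k_0e^{-M^2/4}$. From $s/T\le M/T\le M^2/4+1/T^2$ we get $h\ge\kappa a$. Since $x\ge2-1/x$ for $x>0$,
\[
\frac h\sigma\ge\kappa\,\frac a\sigma\ge\kappa\Big(2-\frac\sigma a\Big)=\kappa(1+\dot\sigma).
\]
Integrating \eqref{err} from $t_*$ and using $\sigma(t)>0$, we conclude that
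\[
|\tilde\theta_5(t)|\le N e^{-\kappa\,(t-t_*-\sigma(t_*))},\qquad t\ge t_*.\qedhere
\]
\end{proof}

Equations \eqref{est1}, \eqref{cramer} and \eqref{est2} form an estimator of the required type, with state $(z,\xi,G,b,\sigma,\rho)$. Its initial state $\chi^\circ$ can be fixed once and for all, say with $\sigma(0)=1$ and $\rho(0)=0$. For any other $\chi(0)$, evaluate the same maps at $\chi-\chi(0)+\chi^\circ$. Propositions \ref{lin} and \ref{nonlin} then give Proposition \ref{main}.\hfill$\square$

\section{Discussion}\label{disc}

This section comments on the gain and on the statement. It is not needed for the proof.

\begin{remark}
The denominators in \eqref{cramer} are bounded away from zero along each trajectory, since $z\ge e^{-t_c}$ before $t_c$ and $\Delta\ge\Delta(t_c)$ afterwards. The gain $1/\sigma$ can be unbounded only if $\inf T=0$, a case in which the signals $1/T$ and $\ln T$ of \cite{P} are unbounded too. Indeed, \eqref{mass} gives $C_A\ge\min\{C_A(0),\theta_1/(\theta_2+k_0)\}$. So $\inf T>0$ implies $\inf a>0$ and $\sigma\ge\min\{\sigma(0),\inf a\}$.

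When $\inf T>0$ one may even replace \eqref{est2} by
\[
\hat\theta_5=\gamma(C_A-\rho),\qquad \dot\rho=\hat\theta_1-\hat\theta_2C_A-k_0e^{-\hat\theta_5/T}C_A,
\]
with any constant $\gamma>0$. Then \eqref{err} holds with $\sigma=1/\gamma$, and $h/\sigma\ge\gamma\kappa\inf a>0$.
\end{remark}

The statement in \cite{P} allows every $\chi(0)$ and leaves implicit that the estimator knows this value. The next result shows why we made it explicit.

\begin{proposition}
Let $F_\chi$ be continuous, and let $F_\chi$ and $H_\chi$ be independent of $\chi(0)$. Then it is impossible that, for every $\theta\in\R_+^5$ and every bounded trajectory with continuous inputs satisfying Assumption \ref{a2}, all solutions from all $\chi(0)\in\R^{n_\chi}$ give $\hat\theta\to\theta$.
\end{proposition}

\begin{proof}
Suppose they do. Let $\theta,\theta'\in\R^5_+$ differ only in the fourth entry. The two models share an equilibrium $(\bar C,\bar T)\in\R_+^2$ with $u=0$ and constant $T_{in}>0$. For each model, build a trajectory that rests at this equilibrium for $t\ge0$. For small $t<0$, set $T=\bar T+t^2$ and $u=t^4$, solve \eqref{mass} backwards from $C_A(0)=\bar C$, and define $T_{in}$ by \eqref{energy}. The inputs are continuous.

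As $t\uparrow0$, the functions $1,\dot T,\dot C_A,C_A-\bar C,u$ vanish to orders exactly $0,1,2,3,4$, so they are linearly independent on every small interval $[-\tau,0]$. By \eqref{lre} they lie in the span of the five entries of $v$. Those entries are therefore independent, and Assumption \ref{a2} holds with $-\tau$ as initial time.

Run the estimator along the trajectory for $\theta$, and let $\bar\chi$ be its state at $t=0$. Along the trajectory for $\theta'$, Peano's existence theorem gives a solution on some $[-\tau,0]$ that ends at $\bar\chi$. The data agree for $t\ge0$, so this solution can be continued by the first one. Its estimate then tends to $\theta\ne\theta'$, a contradiction.
\end{proof}

\section{Concluding Remarks}

For a bounded, interval exciting trajectory with measured state and inputs and known $k_0$, the estimation problem reduces to one linear system, $G\eta=b$, and one scalar error equation, \eqref{err}. As in \cite{P}, the result concerns constant parameters and exact measurements. The weight $e^{-t}$ and the bound $\kappa$ were chosen to keep the proof short, and we make no claim about numerical performance or sensitivity to noise. The case of unknown $k_0$, raised in \cite{P}, is not treated here.

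\begin{thebibliography}{99}

\bibitem{AG} V. Adetola and M. Guay, Finite-time parameter estimation in adaptive control of nonlinear systems, \emph{IEEE Trans. Automatic Control}, vol. 53, no. 3, pp. 807--811, 2008.

\bibitem{ABOP} S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, \emph{IEEE Trans. Automatic Control}, vol. 62, no. 7, pp. 3546--3550, 2017.

\bibitem{AKO} A. Astolfi, D. Karagiannis and R. Ortega, \emph{Nonlinear and Adaptive Control with Applications}, Springer, 2008.

\bibitem{BD} G. Bastin and D. Dochain, \emph{On-line Estimation and Adaptive Control of Bioreactors}, Elsevier, 1990.

\bibitem{KIN} Design of kinetic parameter estimators for reaction systems: a dynamic regressor extension and mixing procedure approach, \emph{ASEAN Journal of Chemical Engineering}, doi:10.22146/ajche.27340.

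\bibitem{FS} M. Fliess and H. Sira-Ram\'irez, An algebraic framework for linear identification, \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol. 9, pp. 151--168, 2003.

\bibitem{K} G. Kreisselmeier, Adaptive observers with exponential rate of convergence, \emph{IEEE Trans. Automatic Control}, vol. 22, no. 1, pp. 2--8, 1977.

\bibitem{OAPAB} R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi and A. Bobtsov, New results on parameter estimation via dynamic regressor extension and mixing: continuous and discrete-time cases, arXiv:1908.05125, 2019.

\bibitem{ORA} R. Ortega, J. G. Romero and S. Aranovskiy, A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor, \emph{Systems \& Control Letters}, vol. 169, 105377, 2022.

\bibitem{P} A. Pyrkin, A. Bobtsov, R. Ortega, J. G. Romero and D. Dochain, A globally convergent estimator of the parameters of the classical model of a continuous stirred tank reactor, arXiv:2302.05731; \emph{Journal of Process Control}, vol. 132, 103129, 2023. All references in the text are to the arXiv version.

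\bibitem{TPL} I. Tyukin, D. Prokhorov and C. van Leeuwen, Parameter estimation and control for a class of systems with nonlinear parametrization, arXiv:math/0409144, 2004.

\bibitem{WOB} L. Wang, R. Ortega and A. Bobtsov, Observability is sufficient for the design of globally exponentially convergent state observers for state-affine nonlinear systems, \emph{Automatica}, vol. 149, 110838, 2023.

\end{thebibliography}

\end{document}
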